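# Square-Root Regret in Continuous-Time Reinforcement Learning Takes $N^{1/\alpha}$ Measurements per Episode, or One if the Drift Class Is Convex

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous-time reinforcement learning (CTRL) the system moves continuously, but the learner sees finitely many states. Existing $\sqrt N$ guarantees with general function approximation either assume direct readings of the drift or measure complexity on the transition laws, which are rarely explicit. We determine what state measurements achieve when complexity is measured on the coefficients of the equation. Consider elliptic diffusions with horizon $T$, return variance $\sigma^2$, and $\alpha$-Hölder drifts from a class with eluder dimension $d$ and entropy $\beta$. For $d\gtrsim\beta\gtrsim\log N$, and past a burn-in, the minimax regret with $N$ episodes and $M\ge 2N$ measurements is
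$$\widetilde\Theta\Big(\sigma\sqrt{d\beta N}+\sigma N\sqrt{dT}\,(\beta/M)^{\alpha/(2\alpha+2)}\Big).$$
The lower bound allows fully adaptive measurement times. For Lipschitz drifts, every bounded measurement rate gives regret of order at least $N^{3/4}$, and an $\epsilon$-optimal policy costs $\epsilon^{-2}$ episodes but $\epsilon^{-4}$ measurements. The obstruction disappears for convex drift classes. There, maximum likelihood attains $\sqrt N$ regret from one measurement per episode, with no smoothness at all.

## 1 Introduction

A learner in CTRL spends two resources: episodes and measurements. Zhao, Yu, Wang, Huang and Zhou (2025b) study both. Their algorithm CT-MLE fits transition densities to measured states. It has a variance-dependent $\sqrt N$ regret bound even with a constant number of measurements per episode, and so needs $\widetilde O(\epsilon^{-2})$ measurements for accuracy $\epsilon$. They argue that likelihood methods are preferable to finite differences, and they conjecture that the variance of an instance affects its episode complexity but not its measurement complexity.

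Their guarantee is stated through an eluder dimension of the *transition laws*. A modeler, however, specifies the *drift and diffusion*, and they leave open which realistic coefficient classes support such an analysis. Earlier bounds in terms of the drift class (Treven et al., 2023; Zhao et al., 2025a) assume unbiased readings of the drift itself. This leaves a basic question:

> *If the coefficients belong to a class of small eluder dimension, how many state measurements does optimal learning require?*

The answer turns out to be polynomially larger than $\epsilon^{-2}$, which raises a second question:

> *For which classes does likelihood on a few measurements recover the $\sqrt N$ rate?*

Our contributions are as follows.

- **A lower bound for every measurement strategy.** For $\alpha$-Hölder drift classes of logarithmic complexity, $\epsilon^{-2-2/\alpha}$ measurements are necessary (Theorem 5.5). Equivalently, $\sqrt N$ regret requires about $N^{1/\alpha}$ measurements per episode. This holds in three dimensions with standard Brownian noise, and it applies to exact likelihood methods.

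- **A matching algorithm.** Regression on randomized finite differences matches this bound simultaneously in $N,M,T,d,\beta$ and $\sigma$, up to one logarithm (Theorem 5.4). It does not need to know the variance. The exponents of $N$ and $M$ are unchanged when the diffusion is also unknown.

- **One measurement for convex classes.** If the drift class is convex, optimistic maximum likelihood on one state per episode has $\sqrt N$ regret, even for discontinuous drifts, rewards and policies (Theorem 5.10). Without convexity, one measurement per episode can force linear regret.

For classes of polylogarithmic complexity and fixed $T$, the worst-case regret is as follows, up to logarithms.

| Measurements per episode | $\alpha$-Hölder classes | Convex classes, no smoothness |
|---|---|---|
| $m=1$ | $N$ | at most $\sqrt N$ |
| $2\le m\le N^{1/\alpha}$ | $N(Nm)^{-\alpha/(2\alpha+2)}$ | at most $\sqrt N$ |
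| $m\ge N^{1/\alpha}$ | $\sqrt N$ | at most $\sqrt N$ |

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\mathbb H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. With $k=\lceil\alpha\rceil-1$, the norm $\|v\|_\alpha$ is $\sum_{j\le k}\|D^jv\|_\infty$ plus the $(\alpha-k)$-Hölder seminorm of $D^kv$. Thus $\alpha=1$ means bounded and Lipschitz. The constants $c,C$, and those hidden in $\lesssim$, depend only on the parameters $(\alpha,l,L)$ introduced below.

## 2 Additional Related Work

### 2.1 Continuous-time reinforcement learning

Treven et al. (2023) and Zhao et al. (2025a) analyze optimism for nonlinear systems with noisy drift readings, with bounds exponential in $T$. The latter obtain $\widetilde O(\epsilon^{-2})$ readings for Lipschitz classes and suggest implementing each reading by two state measurements. Our lower bound shows that no implementation preserves this rate in general.

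Croissant et al. (2023) use the eluder dimension of the drift in a jump model where every jump is observed. Blanchet et al. (2026) prove regret bounds for Euler models that are uniform in the time step, while the number of observations grows as the step shrinks. Guo et al. (2026) study Poisson decision epochs. Basei et al. (2022) refine the observation grid to control the bias of least squares in linear–quadratic problems. Yao et al. (2026) exhibit a bias–variance trade-off in the sampling interval for an off-policy method. To our knowledge, none of these works shows that *every* algorithm must refine its measurements.

### 2.2 Function approximation and discretely observed diffusions

The eluder dimension and its counting argument are due to Russo and Van Roy (2013). Turning Hellinger error into variance-dependent regret follows Wang et al. (2024) and Zhao et al. (2025b). Our stopped change of measure parallels the simulation lemma of Kakade et al. (2020). Higher-order differences for diffusions go back to Stanton (1997) and Fan and Zhang (2003), and are used for policy evaluation by Mou and Zhu (2024) and Zheng et al. (2026). Gobet et al. (2004) show that low-frequency sampling worsens *nonparametric* estimation rates. The classes in our lower bound can have logarithmic entropy.

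The lower bound combines a hidden good action, as in the misspecification bounds of Du et al. (2020) and Lattimore et al. (2020), with the averaging of a shear flow (Taylor, 1953). The convex case combines generator moment conditions (Hansen and Scheinkman, 1995; Duffie and Glynn, 2004) with a bilinear argument (Du et al., 2021) and optimistic maximum likelihood (Liu et al., 2023).

## 3 Problem Setup

**Stochastic Differential Equation Formulation.** Under a policy $u:\mathbb R^l\to\mathcal U$ from a class $\Pi$, the state follows
$$dx(t)=f(x(t),u(x(t)))\,dt+g(x(t),u(x(t)))\,dw(t),\qquad x(0)=x_{\rm ini},\quad 0\le t\le T,$$
where $T\ge1$. A *model* is a pair $F=(f,\Sigma)$ with $\Sigma=gg^\top$. We view it as a vector-valued function on $\mathcal Z=\{(x,u(x)):x\in\mathbb R^l,u\in\Pi\}$. The true model $F^*$ lies in a known class $\mathcal M$. The diffusion is *known* if all models share the same $\Sigma$. For a function $v$ on $\mathcal Z$, put $v^u(x)=v(x,u(x))$.

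**Learning Protocol.** In episode $n$ the learner runs some $u_n\in\Pi$ and measures the state at an increasing sequence of times. Each policy and each measurement time may depend on all earlier measurements, including those of the current episode, and on private randomness. There are $N$ episodes and at most $M$ measurements in total.

**Performance Metrics.** The reward rate $b$ is known and satisfies $0\le b\le1/T$, so the return $\int_0^Tb^u(x(t))\,dt$ lies in $[0,1]$. Let $R_F(u)$ be its mean under $F$, and $\mathrm{Var}^u$ its variance under $F^*$. The regret is
$$\mathrm{Regret}(N)=\sum_{n=1}^N\Big(\sup_{u\in\Pi}R_{F^*}(u)-R_{F^*}(u_n)\Big).$$
The episode and measurement complexities are the budgets $N$ and $M$ needed to output a policy with expected suboptimality at most $\epsilon$. As usual, we assume that the maxima in our algorithms are attained measurably.

## 4 CTRL with Paired or Single Measurements

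**Paired Measurements.** Two states separated by a gap $\Delta$ estimate the coefficients with variance of order $1/\Delta$. Randomizing the gap over a few multiples of $\Delta$ reduces the bias to $\Delta^{\alpha/2}$. To treat drift and diffusion together, we use the bounded test function
$$\Phi(y)=\big((\sin y_i)_i,\ (\sin y_i\sin y_j)_{i,j}\big).$$
Given $m\ge2$ measurements per episode and an entropy parameter $\beta$, set $M=Nm$ and
$$q=\lceil\alpha/2\rceil,\qquad h=\frac{T}{2\lfloor m/2\rfloor},\qquad \Delta=c_0\min\big\{h,(\beta/M)^{1/(\alpha+1)}\big\},\qquad\rho=\frac{C_0\beta}{\Delta}.$$
Here $c_0$ is a small constant and $C_0$ a large one. Let $\mathcal M_0\subseteq\mathcal M$ be a smallest $1/M$-net in the supremum norm. Write $\|v\|_n^2=\sum|v(z)|^2$, summed over the records $(z,Y)$ stored before episode $n$.

**Algorithm 1 (CT-Pair).** For $n=1,\dots,N$:

1. Let $\hat F_n$ minimize $\sum_{(z,Y)}|Y-F(z)|^2$ over $\mathcal M_0$. Set $\mathcal P_n=\{F\in\mathcal M:\|F-\hat F_n\|_n^2\le\rho\}$.
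2. Choose $(u_n,F_n)$ maximizing $R_F(u)$ over $\Pi\times\mathcal P_n$.
3. Split $[0,T]$ into cells of length $h$. Select the even or the odd cells by a fair coin. Draw an independent uniform time $\tau$ in each selected cell, and discard it if $\tau>T-q\Delta$.
4. Run $u_n$. At each $\tau$, measure $x(\tau)$, draw $r$ uniformly from $\{1,\dots,q\}$, measure $x(\tau+r\Delta)$, and store
$$z=(x(\tau),u_n(x(\tau))),\qquad Y=q(-1)^{r-1}\binom qr\frac{\Phi(x(\tau+r\Delta)-x(\tau))}{r\Delta}.$$

**Single Measurement.** The second algorithm is CT-MLE with one interval, keeping only its randomized measurement. Suppose $g=I$. Let $\mathcal F_0$ be a smallest $N^{-2}$-net of the drift class $\mathcal F$, and set $\beta=\log(N|\mathcal F_0|)$. Let $p_f(\cdot\mid u,t)$ be the density of $x(t)$.

**Algorithm 2.** For $n=1,\dots,N$:

1. Let $\mathcal P_n$ contain those $f\in\mathcal F_0$ for which $\sum_{i<n}\log p_f(x_i(\tau_i)\mid u_i,\tau_i)$ is within $2\beta$ of its maximum over $\mathcal F_0$.
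2. Choose $(u_n,f_n)$ maximizing $R_f(u)$ over $\Pi\times\mathcal P_n$.
3. Run $u_n$ and measure $x_n(\tau_n)$ at one uniform time $\tau_n\in[0,T]$.

## 5 Analysis

**Assumption 5.1.** For known $\alpha>0$ and $L\ge2$, every model and policy satisfy $\|f^u\|_\alpha\le L$, $\|\Sigma^u\|_\alpha\le L$ and $\Sigma^u\succeq L^{-1}I$.

Under this assumption the equation has a unique weak solution, which is a Markov process.

**Definition 5.2.** The *eluder dimension* $d_\epsilon$ is the largest length of a sequence $z_1,z_2,\dots\in\mathcal Z$ for which there are a level $y\ge\epsilon^2$ and witnesses $G_t,G_t'\in\mathcal M$ with
$$\sum_{i<t}|G_t(z_i)-G'_t(z_i)|^2\le y<|G_t(z_t)-G'_t(z_t)|^2\quad\text{for all }t.$$
We write $\mathcal C_\epsilon$ for the size of a smallest $\epsilon$-net of $\mathcal M$ in the supremum norm.

**Definition 5.3.** For complexity parameters $d$ and $\beta$, put
$$\Gamma=d\Big(\beta+NT(\beta/M)^{\alpha/(\alpha+1)}\Big).$$

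Our two main theorems show that $\Gamma$ governs the regret.

**Theorem 5.4 (Upper bound).** *Let Assumption 5.1 hold and let $\delta\in(0,1/2]$. Take $d\ge\max\{1,d_{1/M}\}$, $\beta\ge\log(2\mathcal C_{1/M}/\delta)$ and $\iota=\log(M/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies the following.*

*(a) If the diffusion is known,*
$$\mathrm{Regret}(N)\lesssim\sqrt{\iota\,\Gamma\sum_{n=1}^N\mathrm{Var}^{u_n}}+\iota\,\Gamma.$$

*(b) If the diffusion is unknown and $\|b^u\|_\alpha\le L$ for all $u$, then $\mathrm{Regret}(N)\lesssim T\sqrt{\iota\,\Gamma N}$.*

**Theorem 5.5 (Lower bound).** *Let $\alpha>0$, $T\ge1$, $\sigma\in(0,1]$, $N,M\ge1$, $\beta\ge2\log N+7$ and $d\ge90\beta$. There is a problem with $l=3$ and $g=I$ such that*

- *$\|f^u\|_\alpha\le1$ and $\mathrm{Var}^u\le\sigma^2$ for all models and policies;*
- *$\log|\mathcal M|\le\beta$, and $d_\epsilon\le d$ for all $\epsilon>0$.*

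*For every learner there is a model in $\mathcal M$ under which, with probability at least $1/2$, each of $u_1,\dots,u_N$ has suboptimality at least $c\,\sigma\min\{1,\sqrt{\Gamma/N}\}$. In particular,*
$$\mathbb E\,\mathrm{Regret}(N)\gtrsim\sigma\min\{N,\sqrt{N\Gamma}\}.$$

*Proof sketch.* Full proofs are in Appendices A and B.

- In the lower bound, one action among $e^\beta$ is good. Every action carries one bit about its identity, in the sign of a shear flow of amplitude $a$. That bit can be read from the drift at any point, so the eluder dimension is small. It stays below $d$ even if the good action has an extra drift of order $a\sqrt d$.
- Smoothness allows the shear to oscillate at frequency $\omega\asymp a^{-1/\alpha}$. A short measurement gap sees little displacement, and a long gap averages the shear away. Whatever the gap, one measurement yields information $O(a^2/\omega^2)=O(a^{2+2/\alpha})$.
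- In the upper bound, the gap $\Delta\asymp a^{2/\alpha}$ extracts information at this rate. A stopped Girsanov argument converts regression error into variance-dependent regret.

Let $\mathfrak I(d,\beta,\sigma)$ be the family of problems with $l=3$ and known diffusion that satisfy Assumption 5.1, $\log|\mathcal M|\le\beta$, $\sup_\epsilon d_\epsilon\le d$, and $\mathrm{Var}^u\le\sigma^2$ throughout.

**Corollary 5.6.** *Let $d\ge90\beta$.*

*(a) Suppose $\beta\ge2\log N+7$, $M\ge2N$ and $\Gamma\le\sigma^2N$. Up to a factor $O(\log M)$, the minimax expected regret over $\mathfrak I(d,\beta,\sigma)$ is*
$$\sigma\sqrt{d\beta N}+\sigma N\sqrt{dT}\,(\beta/M)^{\alpha/(2\alpha+2)}.$$

*(b) Suppose $\epsilon\le c\sigma^2$ and $\beta\ge C\log(dT/\epsilon)$. The minimax episode and measurement complexities are*
$$\widetilde\Theta\Big(\frac{d\beta\sigma^2}{\epsilon^2}\Big)\qquad\text{and}\qquad\widetilde\Theta\Big(\beta\Big(\frac{dT\sigma^2}{\epsilon^2}\Big)^{1+1/\alpha}\Big),$$
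*and Algorithm 1 attains both at once.*

**Remark 5.7.** The two regret terms balance at $m=T(NT/\beta)^{1/\alpha}$. Neither this threshold nor $\Delta$ depends on the variance, so the schedule needs no variance estimate. The measurement complexity does depend on the variance, and more strongly than the episode complexity. Hence the conjecture of Zhao et al. (2025b) fails when complexity is measured on the coefficients.

The hard class need not depend on $N$, and Theorem 5.4 does need two measurements per episode.

**Proposition 5.8.** *Let $l=3$, $g=I$ and $T=1$. The following hold with classes satisfying Assumption 5.1, for $\epsilon\le1/2$.*

*(a) There is one class with $d_\epsilon\lesssim\log^2(1/\epsilon)$ and $\log\mathcal C_\epsilon\lesssim\log(1/\epsilon)$ whose minimax expected regret is at least $cNM^{-\alpha/(2\alpha+2)}$ for all $M\ge N\ge1$.*

*(b) For each $N\ge2$ there is a class of $2N$ models with $d_\epsilon\lesssim\log N\log(1/\epsilon)$ on which one measurement per episode forces expected regret at least $cN$.*

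**Remark 5.9.** This is consistent with the theorem of Zhao et al. (2025b), because their dimension is polynomial in $M$ for the class in (a). Two models of amplitude $a$ are at Hellinger distance of order $a$ at their good actions, but only $O(a/\omega)$ at all other actions. Small eluder dimension of the coefficients therefore does not pass to the transition laws.

For convex classes, likelihood does what finite differences cannot.

**Theorem 5.10 (Convex classes).** *Let $g=I$, and let $\mathcal F$ be a convex class of Borel drifts with $|f|\le1$. Let $b$ and the policies be Borel. For $N\ge2$ and $d\ge\max\{1,d_{N^{-2}}\}$, Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{Regret}(N)\le CT\sqrt{l\,d\,\beta N\log N},$$
*where $C$ is an absolute constant.*

This covers bounded drifts that are linear in a convex set of parameters, with arbitrary features and bang-bang policies.

## 6 Conclusion and Limitations

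**Conclusion.** For general coefficient classes, the eluder dimension controls the number of episodes, while smoothness sets the exponent of the number of measurements. In the worst case, randomized finite differences are optimal and exact likelihood cannot improve on them. For convex classes, one measurement per episode suffices for $\sqrt N$ regret.

**Limitations.** We assume uniform ellipticity and an optimistic planning oracle, and we do not track constants in $(\alpha,l,L)$. The lower bound requires $d\gtrsim\beta\gtrsim\log N$, obtains small variance by scaling the reward, and does not match the additive term $\iota\Gamma$ when $\Gamma>\sigma^2N$. We do not claim that the dependence on $T$ in Theorems 5.4(b) and 5.10 is optimal.

## A Proof of the Upper Bound

If $\beta>M$, then $\Gamma>N$ and the theorem is trivial. So assume $\beta\le M$, which gives $\Delta\le c_0$. Put $B=8L^2$, an upper bound on $|F-F'|^2$. Taking $c_0\le\min\{1/(q+2),1/B\}$ and $C_0\ge1$ ensures
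$$q\Delta\le h,\quad(q+2)\Delta\le1,\quad B\Delta\le1,\quad\rho\ge B,\quad h\rho\ge1,\quad M\Delta^{\alpha+1}\le\beta.\tag{1}$$
Selected cells are separated by an unselected cell, so measurement pairs never overlap. We order the records chronologically. The *past* of a record consists of the earlier episodes and records, the start times of its episode, and the path up to its own start time $\tau$.

### A.1 Auxiliary lemmas

**Lemma A.1.** *Each record satisfies $Y=F^*(z)+e+\xi$. Here $e$ is determined by the past, $|e|\le C\Delta^{\alpha/2}$, and $\mathbb E[\exp\langle v,\xi\rangle\mid\text{past}]\le\exp(C|v|^2/\Delta)$ for all $v$.*

*Proof.* Restart time at $\tau$, with $x(0)=x$. Let $\mathcal A=f^{*u}\cdot\nabla+\frac12\Sigma^{*u}:\nabla^2$, and let $\phi$ be a coordinate of $\Phi(\cdot-x)$. Then $\phi(x)=0$, and $\mathcal A\phi(x)$ is the corresponding coordinate of $F^*(z)$.

Assumption 5.1 gives $\|\mathcal A^j\phi\|_{\alpha-2(j-1)}\le C$ for $1\le j\le q$. For $j<q$ this index exceeds $2$, so Dynkin's formula can be applied $q$ times. With $\chi=\mathcal A^q\phi$,
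$$\mathbb E\phi(x(t))=\sum_{j=1}^q\frac{t^j}{j!}\mathcal A^j\phi(x)+\int_0^t\frac{(t-s)^{q-1}}{(q-1)!}\big(\mathbb E\chi(x(s))-\chi(x)\big)\,ds.$$
Let $\gamma=\alpha-2(q-1)\in(0,2]$. For $s\le1$ we have $\mathbb E|x(s)-x|^2\le Cs$ and $|\mathbb Ex(s)-x|\le Cs$. Hence $|\mathbb E\chi(x(s))-\chi(x)|\le Cs^{\gamma/2}$, directly if $\gamma\le1$ and by a first-order Taylor expansion otherwise.

It follows that $t^{-1}\mathbb E\phi(x(t))$ is within $Ct^{\alpha/2}$ of a polynomial of degree less than $q$ with constant term $\mathcal A\phi(x)$. Every polynomial $P$ of degree less than $q$ satisfies $\sum_{r=1}^q(-1)^{r-1}\binom qrP(r\Delta)=P(0)$. This bounds $e=\mathbb E[Y\mid\text{past}]-F^*(z)$.

By Itô's formula, $\phi(x(t))$ is a term bounded by $Ct$ plus a martingale with quadratic variation at most $Ct$. So $Y$ has sub-Gaussian norm at most $C\Delta^{-1/2}$ for each $r$. Averaging over $r$ and centering preserve this bound up to a constant. ∎

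**Lemma A.2.** *Suppose $F$ and $F^*$ share $\Sigma$. Let $A=\int_0^T|F^u-F^{*u}|^2(x(t))\,dt$ and $\kappa=\mathbb E^{F^*,u}\min\{1,A\}$. Then*
$$|R_F(u)-R_{F^*}(u)|\lesssim\sqrt{\kappa\,\mathrm{Var}^u}+\kappa.$$

*Proof.* Let $P,Q$ be the path laws under $F^*,F$. By Girsanov's theorem, $dQ/dP=\exp(X_T-\langle X\rangle_T/2)$ for a continuous $P$-martingale $X$ with $\langle X\rangle_T\le LA$.

Let $\varsigma$ be the first time $\langle X\rangle$ reaches $1$, capped at $T$. Put $E=\{\langle X\rangle_T<1\}$ and $\kappa'=\mathbb E\langle X\rangle_\varsigma\le L\kappa$. Then $P(E^c)\le\kappa'$, and by Cauchy–Schwarz $|\mathbb E[X_\varsigma1_E]|=|\mathbb E[X_\varsigma1_{E^c}]|\le\kappa'$. Therefore
$$1-\mathbb H^2(P,Q)\ge\mathbb E\big[(1+X_\varsigma/2-\langle X\rangle_\varsigma/4)1_E\big]\ge1-2\kappa'.$$

Now let $D=\sqrt{dQ/dP}-1$, so that $\mathbb E_PD^2=2\mathbb H^2(P,Q)\le4L\kappa$. Let $W\in[-1,1]$ be the return minus its $P$-mean. Then $R_F(u)-R_{F^*}(u)=\mathbb E_P[W(2D+D^2)]$, and Cauchy–Schwarz gives the claim. ∎

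### A.2 Lemmas on confidence sets

**Lemma A.3.** *For $C_0$ large enough, with probability at least $1-\delta/2$, all $n$ satisfy $F^*\in\mathcal P_n$, and hence $\|F_n-F^*\|_n^2\le4\rho$.*

*Proof.* Take $\bar F\in\mathcal M_0$ within $1/M$ of $F^*$, and write $Y=\bar F(z)+\bar e+\xi$. By Lemma A.1 and (1),
$$\sum|\bar e|^2\le CM(\Delta^\alpha+M^{-2})\le C\beta/\Delta.$$
Apply Ville's inequality to the exponential supermartingale given by Lemma A.1, and take a union bound over $\mathcal M_0$. With probability at least $1-\delta/2$, for all $v\in\mathcal M_0-\bar F$ and all $n$, the records before episode $n$ satisfy
$$\sum\langle v(z),\xi\rangle\le\tfrac18\|v\|_n^2+C\beta/\Delta.$$
For $v=\hat F_n-\bar F$, least-squares optimality then gives
$$\|v\|_n^2\le2\sum\langle v(z),\bar e+\xi\rangle\le\tfrac12\|v\|_n^2+4\sum|\bar e|^2+C\beta/\Delta.$$
Since $\|\bar F-F^*\|_n^2\le1$, we get $\|\hat F_n-F^*\|_n^2\le C\beta/\Delta\le\rho$. ∎

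Put $\varphi_n=|F_n-F^*|^2$, and let $S_n$ be the sum of $\varphi_n(z)$ over the records of episode $n$.

**Lemma A.4.** *On the event of Lemma A.3, $\sum_n\min\{\rho,S_n\}\lesssim d\rho\log M$.*

*Proof.* Keep a record of episode $n$ if $\varphi_n$ sums to at most $\rho$ over the earlier records of that episode. Give it weight $\varphi_n(z)$. The kept weights of episode $n$ sum to at least $\min\{\rho,S_n\}$. For each kept record, its own function $\varphi_n$ sums to at most $5\rho$ over all earlier kept records.

Fix $y\ge M^{-2}$. Process the kept records of weight greater than $y$ in order. Put each into the first bucket over which its own function sums to at most $y$. At most $5\rho/y+1$ buckets are used. Each bucket is a sequence as in Definition 5.2, so it has at most $d$ elements. The total weight is therefore at most
$$M\cdot M^{-2}+\int_{M^{-2}}^Bd\,(5\rho/y+1)\,dy\lesssim d\rho\log M.\qquad∎$$

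### A.3 From measured error to path error

Let $A_n=\int_0^T\varphi_n^{u_n}(x_n(t))\,dt$, and let $\mathbb E_n$ denote expectation given the first $n-1$ episodes.

**Lemma A.5.** *For $c_0$ small enough, $\mathbb E_n\min\{1,A_n\}\lesssim h\,\mathbb E_n\min\{\rho,S_n\}+\Delta^{\alpha+1}$.*

*Proof.* Drop the index $n$ and write $\varphi(t)$ for the integrand. Put $T'=T-q\Delta$ and $A'=\int_0^{T'}\varphi$.

*The sampled interval.* Condition on the path. With probability at least $1/2$, the coin selects cells that carry at least half of $A'$. Given that outcome, $S$ is a sum of independent terms in $[0,\rho]$ with total mean at least $A'/(2h)$. We use $\frac12\min\{1,y\}\le1-e^{-y}\le\min\{1,y\}$, both for the individual terms and for their sum. This gives
$$\mathbb E\min\{1,S/\rho\}\ge1-\mathbb Ee^{-S/\rho}\ge1-e^{-A'/(4h\rho)}\ge\tfrac12\min\{1,A'/(4h\rho)\}.$$
Multiply by $h\rho\ge1$ and remove the conditioning:
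$$\mathbb E\min\{1,A'\}\le16h\,\mathbb E\min\{\rho,S\}.\tag{2}$$

*The final interval.* Let $t_0=T'-2\Delta\ge0$ and condition on $x(t_0)=x$. Put $v=(F_n-F^*)^u$ and $\zeta_t=(x(t)-x)/\sqrt\Delta$. Let $P$ be the Taylor polynomial of degree $\lceil\alpha\rceil-1$ of $\zeta\mapsto v(x+\sqrt\Delta\,\zeta)$ at $0$, and let $|P|$ be the norm of its coefficients. Each moment of $\zeta_t$ is uniformly bounded on $[t_0,T]$. On that interval, therefore,
$$\mathbb E|v(x(t))-P(\zeta_t)|^2\le C\Delta^\alpha,\qquad\mathbb E|P(\zeta_t)|^2\le C|P|^2.$$

The path law depends on $g$ only through $\Sigma$. So we may take $g^u=(\Sigma^{*u})^{1/2}$, which is $\min\{\alpha,1\}$-Hölder by ellipticity. For $s\in[T'-\Delta,T']$ put $G_s=g^u(x)(w(s)-w(t_0))/\sqrt\Delta$. This vector is Gaussian with covariance between $L^{-1}I$ and $2LI$. By compactness, $\mathbb E|P(G_s)|^2\ge c|P|^2$.

The Burkholder–Davis–Gundy inequality gives $\|\zeta_s-G_s\|_{L^p}\le C_p\Delta^{\min\{\alpha,1\}/2}$ for every finite $p$. Hence $\mathbb E|P(\zeta_s)-P(G_s)|^2\le C\Delta^{\min\{\alpha,1\}}|P|^2$. For small $c_0$ we conclude that $\mathbb E|P(\zeta_s)|^2\ge c|P|^2$.

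Together these bounds give $\mathbb E\varphi(t)\le C\,\mathbb E\varphi(s)+C\Delta^\alpha$ for $t\in[T',T]$ and $s\in[T'-\Delta,T']$. Integrating, and using $B\Delta\le1$,
$$\mathbb E(A-A')\le C\,\mathbb E\int_{T'-\Delta}^{T'}\varphi+C\Delta^{\alpha+1}\le C\,\mathbb E\min\{1,A'\}+C\Delta^{\alpha+1}.$$
Combine this with (2). ∎

### A.4 Proof of Theorem 5.4

The variables $U_n=\min\{1,S_n/\rho\}$ satisfy $\mathbb E_ne^{-U_n}\le\exp(-\mathbb E_nU_n/2)$. So with probability at least $1-\delta/2$,
$$\sum_n\mathbb E_nU_n\le2\sum_nU_n+2\log(2/\delta).$$
Intersect this event with that of Lemma A.3. Lemmas A.4 and A.5, with (1) and $h\le2NT/M$, give
$$\sum_n\mathbb E_n\min\{1,A_n\}\lesssim\iota\,d\,h\rho+N\Delta^{\alpha+1}\lesssim\iota\,\Gamma.\tag{3}$$
Since $F^*\in\mathcal P_n$, the regret of episode $n$ is at most $R_{F_n}(u_n)-R_{F^*}(u_n)$. Part (a) follows from Lemma A.2, (3) and Cauchy–Schwarz.

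For (b) we use the parabolic Schauder estimate (Krylov, 1996, Chapters 8–9). Let $\gamma\in(0,1)$, and let $\mathcal A$ be uniformly elliptic with bounded $\gamma$-Hölder coefficients. For bounded $\gamma$-Hölder $b$, the problem $\partial_tV+\mathcal AV+b=0$, $V(T,\cdot)=0$, has a unique bounded classical solution, and
$$\|\nabla V\|_\infty+\|\nabla^2V\|_\infty\le C(\|b\|_\gamma+\|V\|_\infty).$$
The constant depends only on $l$, $\gamma$, and the ellipticity and Hölder bounds.

Apply this with $\gamma=\min\{\alpha,1/2\}$ to the generator $\mathcal A_n$ of $(F_n,u_n)$. The solution is the value function, so $0\le V\le1$. Itô's formula under $F^*$ gives
$$R_{F_n}(u_n)-R_{F^*}(u_n)=\mathbb E_n\int_0^T(\mathcal A_n-\mathcal A^*)V\,dt\lesssim\sqrt{T\,\mathbb E_nA_n}.$$
Finally $A_n\le BT\min\{1,A_n\}$, so (3) and Cauchy–Schwarz give (b). ∎

## B Proof of the Lower Bound

### B.1 The construction

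Let $\mathcal U=[K]=\{1,\dots,K\}$ and $x_{\rm ini}=0\in\mathbb R^3$. Let $\Pi$ consist of all continuous policies, that is, the constant ones. Given a sign matrix $(s_{\theta u})\in\{\pm1\}^{K\times K}$ and positive numbers $a,\nu,\omega$, define for $\theta\in[K]$
$$f_\theta(x,u)=\big(\nu\,1\{u=\theta\},\ \ a\,s_{\theta u}\cos\omega x_1,\ \ a\,s_{\theta u}\sin\omega x_1\big).$$
The reward is $b(x,u)=(\sigma/T)\,\mathsf N(x_1/\sqrt T)$, where $\mathsf N$ is the standard normal distribution function. Returns lie in $[0,\sigma]$, so $\mathrm{Var}^u\le\sigma^2$.

Under $f_\theta$, each action $u\ne\theta$ has value $\sigma/2$. Action $\theta$ has value $(\sigma/T)\int_0^T\mathsf N(\nu t/\sqrt{T+t})\,dt$. Since $\mathsf N(y)\ge1/2+y/3$ on $[0,1]$,
$$R_{f_\theta}(\theta)-R_{f_\theta}(u)\ge\sigma\nu\sqrt T/9\qquad\text{if }u\ne\theta\text{ and }\nu\sqrt T\le1.\tag{4}$$

### B.2 Lemmas on dimension and information

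**Lemma B.1.** *Let $K\ge2$, let $k\ge14\log K$ be an integer, and suppose $\nu^2\le ka^2$. There is a sign matrix for which $d_\epsilon<6k$ for all $\epsilon>0$.*

*Proof.* View a pair $e=\{\theta,\theta'\}$ as an edge on $[K]$. Say that $e$ *disagrees* at column $u$ if $s_{\theta u}\ne s_{\theta'u}$.

Draw the signs independently and uniformly. Fix a forest with $k$ edges and a set of $3k$ columns. The $3k^2$ disagreement indicators are independent fair bits, because the forest has no cycle. By Hoeffding's inequality, their sum is at most $3k^2/4$ with probability at most $e^{-3k^2/8}$. There are at most $K^{5k}\le e^{5k^2/14}$ choices of forest and columns, and $5/14<3/8$. So some matrix has the following property.

$(*)$ For every forest with $k$ edges and every set of $3k$ columns, some edge disagrees at more than $3k/4$ of those columns.

The squared distance between two models does not depend on $x$. It equals
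$$D(e,u)=\nu^2\,1\{u\in e\}+4a^2\,1\{e\text{ disagrees at }u\}.$$
Suppose an eluder sequence has length $6k$, with actions $u_t$, witness edges $e_t$ and level $y$:
$$\sum_{i<t}D(e_t,u_i)\le y<D(e_t,u_t).$$
These inequalities force the $u_t$ to be distinct and the $e_t$ to be distinct. They also give $y<(k+4)a^2$. So each $e_t$ with $t>3k$ disagrees at fewer than $k/4+1\le3k/4$ of the columns $u_1,\dots,u_{3k}$. To contradict $(*)$, it suffices to find a forest with $k$ edges among these last $3k$ witnesses.

Suppose at least $2k$ of them satisfy $u_t\in e_t$. Then they cover at least $2k$ distinct vertices, so their spanning forest has at least $k$ edges.

Otherwise at least $k$ of them satisfy $u_t\notin e_t$. Then $y<4a^2$, so each such $e_t$ disagrees at $u_t$ and at no earlier $u_i$. These edges contain no cycle. Indeed, if $e_t$ were the earliest edge of a cycle, the sign in column $u_t$ would change exactly once around that cycle. ∎

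**Lemma B.2.** *Let $Q_t$ be the time-$t$ law of the diffusion with drift $\pm a(0,\cos\omega x_1,\sin\omega x_1)$, started at any $x$. Then*
$$\mathrm{KL}\big(Q_t\,\|\,\mathcal N(x,tI)\big)\le\frac{a^2}2\min\Big\{t,\frac4{\omega^2}\Big\}.$$

*Proof.* The first coordinate is a Brownian motion, with or without the drift. Identify the other two coordinates with $\mathbb C$. Given the whole path of the first coordinate, they are Gaussian with covariance $tI$, and the drift shifts their mean by $\pm a\int_0^te^{i\omega x_1(r)}dr$. Revealing that path can only increase the divergence. The divergence is therefore at most
$$\frac{a^2}{2t}\,\mathbb E\Big|\int_0^te^{i\omega x_1(r)}dr\Big|^2=\frac{a^2}{2t}\int_0^t\!\!\int_0^te^{-\omega^2|r-r'|/2}\,dr\,dr'\le\frac{a^2}2\min\Big\{t,\frac4{\omega^2}\Big\}.\qquad∎$$

**Lemma B.3.** *Suppose $K\ge256N^2$ and $\frac{a^2}2\min\{NT,4M/\omega^2\}\le\frac18\log K$. For every learner there is a $\theta$ such that, under $f_\theta$, action $\theta$ is never played with probability at least $1/2$.*

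*Proof.* Let $E_\theta$ be the event that action $\theta$ is played. Let $P_\theta$, $Q_\theta$ and $P_0$ be the laws of the interaction under $f_\theta$, under $f_\theta$ with $\nu$ replaced by $0$, and under zero drift. The first two interactions agree until $\theta$ is first chosen, so $P_\theta(E_\theta)=Q_\theta(E_\theta)$. Since $\sum_\theta P_0(E_\theta)\le N$, we can fix $\theta$ with $P_0(E_\theta)\le N/K\le K^{-1/2}$.

Given the learner's history, each new measurement follows the transition law from the previous measured state of its episode, or from $x_{\rm ini}$, over the chosen gap. There are at most $M$ gaps, and their total length is at most $NT$. The chain rule and Lemma B.2 give $\mathrm{KL}(Q_\theta\|P_0)\le\frac18\log K$. Data processing applied to the indicator of $E_\theta$ yields
$$Q_\theta(E_\theta)\le\frac{\mathrm{KL}(Q_\theta\|P_0)+\log2}{\frac12\log K}\le\frac12.\qquad∎$$

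### B.3 Proof of Theorem 5.5

Take $K=\lfloor e^\beta\rfloor\ge256N^2$ and $k=\lfloor d/6\rfloor\ge14\log K$. For a small constant $c_1\le1/5$, set
$$a_0=\max\Big\{\Big(\frac\beta{NT}\Big)^{1/2},\Big(\frac\beta M\Big)^{\alpha/(2\alpha+2)}\Big\},\qquad a_1=\min\{1,a_0\},$$
$$\omega=a_1^{-1/\alpha},\qquad a=c_1a_1,\qquad\nu=\min\{a\sqrt k,\ c_1/\sqrt T\}.$$
Since $\omega\ge1$, we have $\|f_\theta^u\|_\alpha\le\nu+Ca\omega^\alpha\le1$ for $c_1$ small enough. Lemma B.1 gives $d_\epsilon\le d$. By the definition of $a_0$,
$$\frac{a^2}2\min\Big\{NT,\frac{4M}{\omega^2}\Big\}\le2c_1^2\min\{NTa_0^2,\ Ma_0^{2+2/\alpha}\}\le2c_1^2\beta\le\tfrac18\log K.$$
So Lemma B.3 applies. On its event, (4) shows that every played policy has suboptimality at least
$$\frac{\sigma\nu\sqrt T}9=\frac{c_1\sigma}9\min\{1,a_0\sqrt{kT}\}\gtrsim\sigma\min\{1,\sqrt{\Gamma/N}\},$$
because $\Gamma/N\le2dTa_0^2$. ∎

## C Proof for Convex Classes

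### C.1 Auxiliary lemmas

**Lemma C.1.** *For each $f\in\mathcal F$ and $u\in\Pi$ there is a Borel field $\psi(t,x)$ with $|\psi|\le9$ such that, for every $f'\in\mathcal F$,*
$$R_f(u)=\mathbb E^{f',u}\int_0^T\big(b^u+\langle f^u-f'^u,\psi\rangle\big)(t,x(t))\,dt.\tag{5}$$

*Proof.* First suppose that $f^u$ and $b^u$ are smooth with bounded derivatives. Let $V\in[0,1]$ be the value function and put $\psi=\nabla V$. Itô's formula under $f'$ gives (5).

Let $G=\sup|\nabla V|<\infty$. The heat semigroup $H_r$ satisfies $|\nabla H_r\phi|\le r^{-1/2}\|\phi\|_\infty$. With $s=\min\{1/16,T-t\}$, Duhamel's formula reads
$$V(t)=H_sV(t+s)+\int_0^sH_r\big(b^u+\langle f^u,\nabla V(t+r)\rangle\big)\,dr.$$
The first term vanishes if $s<1/16$. Hence $G\le4+(1+G)/2$, that is, $G\le9$.

In general, mollify to obtain $f_j\to f^u$ and $b_j\to b^u$ almost everywhere, with the same bounds. Pass to a subsequence along which $\psi_j\to\psi$ weak-$*$ in $L^\infty$. The occupation measure under $f'$ has an integrable density, so the right side of (5) converges for every $f'$. For each $j$ it is independent of $f'$, and hence so is its limit. Taking $f'=f$ identifies the limit as $R_f(u)$. ∎

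**Lemma C.2.** *Let $\mathcal H=\mathcal F-\mathcal F$ and $\epsilon=N^{-2}$. There are $p\le ld$ functions $v_1,\dots,v_p\in\mathcal H$ such that every $v\in\mathcal H$ satisfies $\|v-\sum_j\lambda_jv_j\|_\infty\le(2p+1)\epsilon$ for some $\lambda\in[-2,2]^p$.*

*Proof.* Take an eluder sequence at level $\epsilon^2$ that cannot be extended. It has at most $d$ points. Let $E$ be evaluation at those points. If $v\in\mathcal H$ and $Ev=0$, then $\|v\|_\infty\le\epsilon$, since otherwise the sequence could be extended.

Let $p\le ld$ be the dimension of the span of $E\mathcal H$. Choose $v_1,\dots,v_p\in\mathcal H$ so that $|\det(Ev_1,\dots,Ev_p)|$, computed in that span, is at least half its supremum. This is a barycentric spanner (Awerbuch and Kleinberg, 2004). By Cramer's rule, $Ev=\sum_j\lambda_jEv_j$ with $|\lambda_j|\le2$. Since $\mathcal H$ is convex and symmetric, $(v-\sum_j\lambda_jv_j)/(2p+1)$ belongs to $\mathcal H$. It also lies in the kernel of $E$, which proves the claim. ∎

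### C.2 Proof of Theorem 5.10

We may assume $ld\le N$, since otherwise the bound is trivial. We may also assume $p\ge1$, by adding the zero function if necessary.

*Reduction to the net.* Replace $f^*$ by a nearest element of $\mathcal F_0$. By Girsanov's theorem and Pinsker's inequality, this changes each value by at most $\epsilon\sqrt T/2$. It changes the law of the whole interaction by at most $\epsilon\sqrt{NT}/2$ in total variation. The expected regret thus changes by at most $2\sqrt T$. So assume $f^*\in\mathcal F_0$.

*Confidence sets.* Let $\mu_{f,i}$ be the law of $(\tau,x(\tau))$ under $(f,u_i)$, and put $\mathbb H_i(f)=\mathbb H(\mu_{f,i},\mu_{f^*,i})$. The product $\prod_i\sqrt{p_f/p_{f^*}}\,\exp(\mathbb H_i^2(f))$, evaluated on the data, is a supermartingale. So with probability at least $1-1/N$, all $f\in\mathcal F_0$ and all $n$ satisfy
$$\sum_{i<n}\mathbb H_i^2(f)\le\frac12\sum_{i<n}\log\frac{p_{f^*}}{p_f}+\beta.$$
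On this event, $f^*\in\mathcal P_n$ and $\sum_{i<n}\mathbb H_i^2(f_n)\le2\beta$.

*One measurement controls a linear functional.* Let $\psi_i$ be the field of Lemma C.1 for $(f_i,u_i)$, and define
$$\Lambda_i(v)=\frac1T\,\mathbb E^{f^*,u_i}\int_0^T\langle v^{u_i},\psi_i\rangle\,dt.$$
This functional is linear, with $|\Lambda_i(v)|\le9\|v\|_\infty$. By optimism and (5), the regret of episode $n$ is at most $T\Lambda_n(f_n-f^*)$.

For any $f\in\mathcal F$, put $\eta=b^{u_i}+\langle f_i^{u_i}-f^{u_i},\psi_i\rangle$, so that $|\eta|\le19$. Applying (5) under $f$ and under $f^*$ gives
$$T\int\eta\,d\mu_{f,i}=R_{f_i}(u_i),\qquad T\int\eta\,d\mu_{f^*,i}=R_{f_i}(u_i)-T\Lambda_i(f-f^*).$$
Subtracting,
$$|\Lambda_i(f-f^*)|\le19\,\|\mu_{f,i}-\mu_{f^*,i}\|_1\le54\,\mathbb H_i(f).$$
Therefore $\sum_{i<n}\Lambda_i(f_n-f^*)^2\le C\beta$.

*Summation.* Let $\lambda_n$ be the coefficient vector of $f_n-f^*$ from Lemma C.2, and let $X_i=(\Lambda_i(v_j))_{j\le p}$. Then $|X_i|\le18\sqrt p$ and
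$$|\Lambda_i(f_n-f^*)-\langle\lambda_n,X_i\rangle|\le27/N.$$
With $W_n=p^{-1}I+\sum_{i<n}X_iX_i^\top$, it follows that $\lambda_n^\top W_n\lambda_n\le C\beta$. The regret of episode $n$ is thus at most
$$\min\big\{1,\ CT\sqrt\beta\,\|X_n\|_{W_n^{-1}}\big\}+27T/N.$$
The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives
$$\sum_n\min\{1,\|X_n\|^2_{W_n^{-1}}\}\le2\log\frac{\det W_{N+1}}{\det W_1}\le2p\log(1+324Np).$$
Cauchy–Schwarz completes the proof, since the failure event contributes at most $1$. ∎

## D Additional Results from the Main Paper

### D.1 Proof of Corollary 5.6

For (a), combine Theorem 5.5 with Theorem 5.4(a), using $m=\lfloor M/N\rfloor$, $\delta=1/(2N)$ and entropy parameter $2\beta$. The hypothesis $\Gamma\le\sigma^2N$ gives $\Gamma\le\sigma\sqrt{N\Gamma}$.

For the upper bound in (b), take $\delta=\epsilon/2$ and output a uniformly chosen $u_n$. Its expected suboptimality is at most $\epsilon$ once
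$$\frac\Gamma N=\frac{d\beta}N+dT\Big(\frac\beta M\Big)^{\alpha/(\alpha+1)}\le\frac{c\,\epsilon^2}{\iota\,\sigma^2}.$$
The stated budgets ensure this.

Conversely, suppose either budget is below a small constant times its stated order. Delete the episodes without measurements, so that $N\le M$, and append the output policy as a final episode. The number of episodes is then polynomial in $dT/\epsilon$, so Theorem 5.5 applies. It gives expected suboptimality greater than $\epsilon$. ∎

### D.2 Proof of Proposition 5.8

(a) For each $j\ge1$, take a copy of the construction in Appendix B with $\sigma=1$ and
$$a_j=\nu_j=c_12^{-j},\quad\omega_j=2^{j/\alpha},\quad K_j=\lceil256\cdot4^{j(2+2/\alpha)}\rceil,\quad k_j=\lceil14\log K_j\rceil.$$
Use disjoint action sets, and give each model zero drift at actions outside its own block.

Restrict an eluder sequence to the actions of block $j$. A witness pair with just one model from that block has squared distance in $[a_j^2,2a_j^2]$ at each such action. It can therefore occur only in the first two positions. The proof of Lemma B.1 uses only the distinctness of the actions and the last $3k_j$ witnesses, so the restricted sequence has length less than $6k_j=O(j)$.

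Only blocks with $\sqrt5a_j>\epsilon$ contribute, which gives $d_\epsilon\lesssim\log^2(1/\epsilon)$. One net point covers all blocks with $3a_j\le\epsilon$, which gives $\log\mathcal C_\epsilon\lesssim\log(1/\epsilon)$.

Given $M\ge N$, choose the least $j\ge1$ with $2^{j(2+2/\alpha)}\ge M$. Then $K_j\ge256N^2$ and $2Ma_j^2/\omega_j^2\le2c_1^2$. Under a model of block $j$, actions of other blocks carry no information and have value $1/2$. Lemma B.3 and (4) therefore give expected regret at least $N\nu_j/18\gtrsim NM^{-\alpha/(2\alpha+2)}$.

(b) Choose $2N$ unit vectors in $\mathbb R^p$, with $p=O(\log N)$, whose pairwise inner products are at most $1/2$. Normalized random sign vectors have this property with positive probability. These vectors index both the models and the constant policies. Let $v(x)=(0,-x_3,x_2)e^{-x_2^2-x_3^2}$, and for a small constant $a$ set
$$f_\theta(x,u)=a\langle\theta,u\rangle v(x)+a\,(2\langle\theta,u\rangle-1)_+\,|v(x)|^2\,(1,0,0).$$
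Use the reward and initial state of Appendix B, with $\sigma=1$.

Put $\phi(x,u)=a|v(x)|u$. Then $|f_\theta-f_{\theta'}|^2$ lies between $\langle\theta-\theta',\phi\rangle^2$ and five times that quantity. Along an eluder sequence at level $y\ge\epsilon^2$, let $W_t=\epsilon^2I+\sum_{i<t}\phi_i\phi_i^\top$. The witnesses satisfy $\|\theta_t-\theta_t'\|_{W_t}^2\le5y$ and $\langle\theta_t-\theta'_t,\phi_t\rangle^2>y/5$. Hence $\|\phi_t\|^2_{W_t^{-1}}>1/25$. Comparing determinants, the length $n$ of the sequence obeys $(26/25)^n\le(1+n/(p\epsilon^2))^p$. So $n\lesssim p\log(1/\epsilon)$.

If $u\ne\theta$, the drift only rotates $(x_2,x_3)$. The law of that pair is rotation invariant, its squared radius is a squared Bessel process of dimension two, and $x_1$ is an independent Brownian motion. Hence $x(t)\sim\mathcal N(0,tI)$ for every $t$. With one measurement per episode, the interaction therefore has the same law as under zero drift until $\theta$ is played.

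Under zero drift, some one of the $2N$ actions is never played with probability at least $1/2$. Take it as $\theta$. Playing $\theta$ adds the positive drift $a|v|^2$ to $x_1$, which raises the value by a constant independent of $N$. The expected regret is thus at least $cN$. ∎
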